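\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{Worst-Case Analysis of LPT Scheduling on Arbitrarily Many Uniform Processors:\\ The Ratio Is Between 1.548 and 1.55}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LPT Scheduling on Arbitrarily Many Uniform Processors}
\institute{}
\maketitle

\begin{abstract}
The worst-case ratio of the longest processing time (LPT) algorithm for makespan minimization on arbitrarily many uniform processors has been open since 1977. The best known bounds are $1.54$ and $1+\sqrt3/3\approx1.577$, both due to Kov\'acs (Algorithmica 2010). We determine the ratio to within $0.002$. For all speeds and any number of processors, the LPT makespan is at most $1.55$ times the optimum, and on some instance it is more than $1.548$ times the optimum. Both proofs study how late a task of a given size can finish. The exact value remains open.\\
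\textbf{Keywords:} Scheduling, LPT Algorithm, Uniform Processors, Approximation Ratio
\end{abstract}

\section{Introduction}

We study the problem $Q||C_{\max}$, which has the following ingredients.
\begin{itemize}
\item \textbf{Independent tasks:} There are $n$ tasks with known sizes $t(i)>0$. Each runs on one processor without interruption.
\item \textbf{Uniform processors:} There are $m$ processors with speeds $s(p)>0$. Task $i$ takes time $t(i)/s(p)$ on processor $p$.
\item \textbf{Makespan:} The goal is to minimize the latest finishing time.
\end{itemize}
The problem is NP-hard and has a polynomial time approximation scheme \cite{HS}. The standard greedy method for it is the LPT algorithm:
\begin{enumerate}
\item Sort the tasks by nonincreasing size.
\item In this order, append each task to a processor on which it finishes earliest.
\end{enumerate}
Let $\rho^*$ be the supremum, over all instances, of the LPT makespan divided by the optimal makespan.

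\subsection{Previous Works}

On identical processors the corresponding supremum is $4/3$, by Graham \cite{Gr}. Gonzalez, Ibarra, and Sahni \cite{GIS} began the study of different speeds and proved $1.5\le\rho^*\le2$. Their instances are the worst ones for $m=2$. Mitsunobu, Suda, and Suppakitpaisarn \cite{MSS} showed that they are also the worst for $m=3,4,5$, and noted that their case analysis would be very hard to continue to larger $m$.

For large $m$ there are worse instances. Dobson \cite{Do} proved $1.512\le\rho^*\le19/12$, and Friesen \cite{Fr} proved $1.52\le\rho^*\le5/3$. The closest work to ours is that of Kov\'acs \cite{Ko}. She obtained the lower bound $1.54$ from a repeated process of exchanging tasks, and the upper bound $1+\sqrt3/3$ using fractional tasks. To our knowledge neither bound has been improved; see \cite{CGMR} for a recent account.

\subsection{Our Contributions}

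We prove that
\[1.548<\rho^*\le1.55,\]
regardless of how ties are broken. This reduces the gap from about $0.037$ to $0.002$.

Our main tool is a \emph{profile}, which gives a deadline for each task size. A bad instance needs a processor on which LPT places fewer tasks than the optimal schedule does. It also needs processors that exchange the larger tasks used there for smaller ones. These exchanges limit the deadlines, and the deadlines in turn limit the exchanges. The proof is organized as follows.
\begin{enumerate}
\item In Section 3, we give a profile that permits an exchange at every size, and turn it into an instance with ratio above $1.548$.
\item In Section 4, we give a profile for the ratio $1.55$ and bound what a single processor can do while meeting its deadlines.
\item In Section 5, we take the first task that misses its deadline in a supposed counterexample, and derive a contradiction from weights adapted to that task.
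\end{enumerate}

The lower bound develops the exchange idea of \cite{Ko}, and its simplest exchanges form the chain of processors in \cite{GIS}. Weighting arguments are classical in this area \cite{CGJ}. The normalization in Section 5 is standard, and the threshold $1/(\rho-1)$ also appears in \cite[Lemma 6]{MSS}. All numerical steps are finite calculations with rational numbers, and their data are listed in the paper.

\section{Preliminaries}

\subsection{Notations}

Tasks are numbered in the order in which LPT schedules them. The \emph{load} of a processor is the total size of its tasks. We write $\rho$ for the target ratio, which is $1.548$ in Section 3 and $1.55$ afterwards, and we put $r=\rho-1$. In a list, $u^{\times h}$ stands for $h$ copies of $u$.

\subsection{Profiles and Feasible Sequences}

\begin{definition}
A \emph{profile} is a nonincreasing, left-continuous function $C:[1,Y]\to[1,\rho]$. For $\tau\ge0$, let
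\[Z(\tau)=\max\bigl(\{1\}\cup\{t:C(t)\ge\tau\}\bigr),\quad D(\tau)=\frac1{Z(\tau)},\quad J(\tau)=\int_0^\tau D(x)\,dx.\]
A sequence of positive numbers $u_1,\dots,u_j$ with partial sums $L_1,\dots,L_j$ is \emph{feasible at speed $s$} if $u_h\le Z(L_h/s)$ for all $h$.
\end{definition}

Thus an entry $u>1$ must finish by time $C(u)$. The function $Z$ is nonincreasing and left-continuous, and $J$ is convex.

\begin{lemma}\label{basic}
Let a sequence of length $j$ and sum $L$ be feasible at speed $s$. Then it is feasible at every larger speed, and $j\ge sJ(L/s)$. For $0<\lambda\le1$, the sequence multiplied by $\lambda$ is feasible at speed $\lambda s$.
\end{lemma}
\begin{proof}
As $D$ is nondecreasing, $1\ge u_hD(L_h/s)\ge sJ(L_h/s)-sJ(L_{h-1}/s)$. Summing gives the inequality. Raising the speed makes the finishing times earlier. Scaling keeps them fixed and does not increase the sizes. \qed
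\end{proof}

Scaling down also preserves every inequality $L>\alpha s-\beta$ with $\beta\ge0$.

\section{An Instance with Ratio Above $1.548$}

Let $\rho=1.548$, $Y=1.8248$, $A=1.3477$, and $B=1.2759$. Each row of Table~\ref{low} contains a size $\theta$, an integer $k$, a list of $k-1$ numbers, and a speed $s_0$. Let $\Lambda$ be the sum of the list. The row covers the sizes in $(\theta',\theta]$, where $\theta'$ is the size in the next row. The last row covers $[1,\theta]$. On the sizes covered by a row, define
\[C(t)=\frac1k+\frac{\Lambda}{\max\{kt,s_0\}}.\]

\begin{table}[ht]
\caption{The profile for the lower bound. The values of $C$ are truncated. The last column is a lower bound on $\int C(t)t^{-2}dt$ over the sizes covered by the row.}\label{low}
\centering\scriptsize
\setlength{\tabcolsep}{3pt}
\begin{tabular}{lrlllll}
\hline
$\theta$&$k$&list&$s_0$&$C(\theta)$&$\sup C$&integral\\\hline
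$Y$&1&empty&1&1&1&0.19399\\
$A$&2&$Y$&2&1.1770&1.2151&0.04994\\
$B$&3&$Y^{\times2}$&$2Y$&1.2868&1.3333&0.10302\\
1.1605&5&$Y^{\times3},A$&5.797&1.3757&1.3768&0.00782\\
1.1529&5&$Y^{\times3},1.31$&5.671&1.3769&1.3963&0.02615\\
1.1284&5&$Y^{\times3},B$&5.5&1.3964&1.4158&0.02019\\
1.1104&7&$Y^{\times4},A,B$&7.712&1.4194&1.4295&0.01414\\
1.0983&7&$Y^{\times4},A,1.246$&7.554&1.4296&1.4524&0.02734\\
1.0759&7&$Y^{\times4},A,1.2165$&7.398&1.4525&1.4761&0.02631\\
1.0555&14&$Y^{\times8},A,1.334,B,1.1605,1.104$&$8Y$&1.4804&1.4976&0.02660\\
1.036&23&$Y^{\times13},A^{\times3},B^{\times2},1.221,1.146,1.106,1.062$&$13Y$&1.5061&1.5126&0.05254\\\hline
\end{tabular}
\end{table}

\begin{lemma}\label{table}
The function $C$ is a profile, and $\int_1^YC(t)t^{-2}dt>r$. Moreover, there is $\eta>0$ such that the following hold for every size $t$, with $k$ taken from its row and $s=kt$.
\begin{enumerate}
\item Some sequence of length $k$ with last entry $t$ and sum $sC(t)$ is feasible at speed $s$.
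\item $sC(t)\ge\rho s-1+\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The fifth and sixth columns show that $C$ is a profile. As $C$ is piecewise linear in $1/t$, the integrals are sums of areas of trapezoids. The last column adds up to $0.54804>r$.

In each row, direct substitution shows that every list entry $u$, with partial sum $P$, satisfies $P\le s_0C(u)$. So the list is feasible at speed $s_0$. By Lemma~\ref{basic}, the list multiplied by $s/\max\{s,s_0\}$ is feasible at speed $s$. Its sum is $sC(t)-t$, and appending $t$ proves the first claim.

Each row also satisfies $k\theta\ge s_0$ and $\Lambda+1>(k\rho-1)\theta$. Therefore
\[1-kt(\rho-C(t))\ge1-k\theta(\rho-C(\theta))=\Lambda+1-(k\rho-1)\theta>0.\]
Let $\eta$ be the least of these eleven positive numbers. \qed
\end{proof}

Fix a small $\varepsilon>0$ and a grid $1=t_0<t_1<\dots<t_N=Y$ with spacing $\delta<\varepsilon/23$. Put $\widehat C(1)=\rho$ and $\widehat C(t_i)=(1-\varepsilon)C(t_i)$ for $i\ge1$. The \emph{bundle} of a speed $s$ is built from load $0$ by repeatedly appending the largest grid size $t$ with
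\[\text{load}+t\le s\widehat C(t),\]
until there is none. A rejected size stays rejected, so the entries are nonincreasing.

\begin{lemma}\label{run}
Take any finite set of processors. Let the tasks be those of their bundles, together with one extra task of size $1$. Then LPT has makespan greater than $\rho$, however ties are broken.
\end{lemma}
\begin{proof}
Suppose that LPT has reproduced the bundles for all sizes above $t$, and let $\ell_p$ be the current loads. The possible finishing times for tasks of size $t$ are $(\ell_p+ht)/s(p)$ with $h\ge1$, and LPT uses them in nondecreasing order. The bundles contain exactly one task of size $t$ for each such pair $(p,h)$ whose time is at most $\widehat C(t)$. Hence LPT also reproduces the bundles for size $t$. By induction, the extra task finishes after $\widehat C(1)=\rho$. \qed
\end{proof}

\begin{lemma}\label{exchange}
If $\varepsilon$ is small enough, the following hold.
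\begin{enumerate}
\item For each grid size $t>1$, with $k$ taken from its row, the bundle of speed $kt$ has at most $k$ tasks, and at most $k-1$ of them have size at least $t$.
\item For some integer $K$, the bundle of speed $K$ has fewer than $K$ tasks.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend the bundle of speed $s$ by infinitely many entries $1$, and let $P_h$ be the partial sums. The bundle has at most $h$ tasks if $P_h+1>\rho s$.

Let $(u_h)$ be feasible at speed $(1-\varepsilon)s$, with partial sums $L_h$. We show by induction that $P_h\ge L_h-h\delta$. Put $u=L_h-(h-1)\delta-P_{h-1}$, so that $u\le u_h$. If $u<t_1$, the claim follows from $P_h\ge P_{h-1}+1$. Otherwise, round $u$ down to a grid size $t'>1$. Then
\[P_{h-1}+t'\le L_h\le(1-\varepsilon)sC(u_h)\le s\widehat C(t').\]
Thus $P_h\ge P_{h-1}+t'\ge L_h-h\delta$.

Apply this with $s=kt$ to the sequence of Lemma~\ref{table}, multiplied by $1-\varepsilon$. We obtain
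\[P_{k-1}+t\ge s\widehat C(t)+\varepsilon t-k\delta>s\widehat C(t),\]
so the $k$-th entry is smaller than $t$. Also $P_k\ge(1-\varepsilon)sC(t)-k\delta>\rho s-1$ for small $\varepsilon$, uniformly in $t$. This proves the first claim.

At speed $K$, the load after size $t_i$ has been exhausted is within $Y$ of $K\widehat C(t_i)$. Put $\widehat C(t_{N+1})=0$. As $K\to\infty$, the number of tasks divided by $K$ tends to
\[\sum_{i=0}^N\frac{\widehat C(t_i)-\widehat C(t_{i+1})}{t_i}=\rho-\sum_{i=1}^N\widehat C(t_i)\Bigl(\frac1{t_{i-1}}-\frac1{t_i}\Bigr).\]
As $\varepsilon\to0$, this tends to $\rho-\int_1^YC(t)t^{-2}dt<1$. \qed
\end{proof}

\begin{theorem}\label{lower}
There is an instance on which the LPT makespan is more than $1.548$ times the optimum, however ties are broken.
\end{theorem}
\begin{proof}
Give the processor of speed $K$ in Lemma~\ref{exchange} $K$ \emph{slots} of size $1$. For a grid size $t>1$, a \emph{$t$-exchanger} is a processor of speed $kt$ with $k$ slots of size $t$. For a set of such processors, with the tasks of Lemma~\ref{run}, let $\Delta(t)$ be the number of slots of size at least $t$ minus the number of tasks of size at least $t$.

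Start with one processor of speed $K$, so that $\Delta(1)\ge0$. By Lemma~\ref{exchange}, adding a $t$-exchanger increases $\Delta(t)$ and does not decrease $\Delta(t')$ for any $t'<t$. For $t=t_1,\dots,t_N$ in this order, add $t$-exchangers until $\Delta(t)\ge0$.

At the end, $\Delta\ge0$ on the whole grid. The $h$-th largest task therefore fits in the $h$-th largest slot for every $h$, and the optimum is at most $1$. Lemma~\ref{run} completes the proof. \qed
\end{proof}

\section{A Profile for the Ratio $1.55$}

From now on, $\rho=1.55$, $r=0.55$, and $y=1/r=20/11$. Define
\begin{align*}
\theta_2&=\frac{y+1}{2\rho-1}\approx1.34199,&\theta_3&=\frac{2y+1}{3\rho-1}\approx1.27024,\\
\theta_5&=\frac{3y+\theta_2+1}{5\rho-1}\approx1.15504,&\theta_7&=\frac{4y+2\theta_2+1}{7\rho-1}\approx1.11236.
\end{align*}
We use the following profile on $[1,y]$:
\[C(t)=\begin{cases}
1&\theta_2<t\le y,\\
(y+t)/(2t)&\theta_3<t\le\theta_2,\\
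(2y+t)/(3t)&2y/3<t\le\theta_3,\\
1.34&\theta_5<t\le2y/3,\\
(3y+\theta_2+t)/(5t)&\theta_7<t\le\theta_5,\\
r+1/t&1\le t\le\theta_7.
\end{cases}\]
The function $D$ is piecewise linear and is listed in Table~\ref{dens}. We call its four increasing pieces \emph{ramps}. Note that $J(\rho)>1.0024$.

\begin{table}[ht]
\caption{The consecutive pieces of $D$ on $[0,\rho]$, to five decimals. Beyond $\rho$, we have $D=1$.}\label{dens}
\centering\small
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lll}
\hline
right endpoint&$D(\tau)$&$J$ at the endpoint\\\hline
1&$r$&0.55\\
1.17742&$1/\theta_2\approx0.74516$&0.68221\\
1.21569&$(2\tau-1)/y$&0.71153\\
1.28758&$1/\theta_3\approx0.78725$&0.76813\\
$4/3$&$(3\tau-1)/(2y)$&0.80501\\
1.34&$0.825$&0.81051\\
1.37685&$1/\theta_5\approx0.86577$&0.84241\\
1.42201&$(5\tau-1)/(3y+\theta_2)$&0.88226\\
1.44899&$1/\theta_7\approx0.89899$&0.90652\\
1.55&$\tau-r$&1.00242\\\hline
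\end{tabular}
\end{table}

For $1\le\theta\le\theta_2$, we define four functions of $\theta$:
\[c=C(\theta),\qquad\gamma=\rho-c,\qquad f=1-\theta J(c),\qquad e=\gamma-f.\]
We have $D\le1/\theta$ before time $c$ and $D\ge1/\theta$ after it. By Lemma~\ref{basic}, a sequence of length $j$ and sum $L$ that is feasible at speed $s$ thus satisfies
\begin{equation}\label{tangent}
j\ge sJ(L/s)\ge\frac{(1-f)s}{\theta}+\frac{L-cs}{\theta}.
\end{equation}

\begin{lemma}\label{param}
If $\theta\le\theta_7$, then $f\le0$. If $\theta>\theta_7$, then $e>0.109$ and
\[\frac f\gamma\le\begin{cases}\min\{1/3,\ (y-\theta)/(\theta+1)\}&\text{if }\theta\le2y/3,\\0.365&\text{if }\theta>2y/3.\end{cases}\]
\end{lemma}
\begin{proof}
The function $J(\tau)-(\tau-r)$ is nonincreasing and is positive at $\rho$. For $\theta\le\theta_7$, this gives $J(c)>c-r=1/\theta$.

Next, $e=\int_0^\rho\min\{\theta D,1\}\,d\tau-1$ is nondecreasing in $\theta$, and so is $\gamma$. Evaluating $e$ at left endpoints and $\gamma$ at right endpoints gives
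\[\begin{array}{l|cccc}
\theta\in&\ (\theta_7,1.13]\ &\ (1.13,\theta_5]\ &\ (2y/3,\theta_3]\ &\ (\theta_3,\theta_2]\\\hline
e>&0.109&0.124&0.192&0.238\\
\gamma<&0.1471&0.1732&0.2625&0.3726\\
f/\gamma<&0.26&0.285&0.27&0.362
\end{array}\]
This settles these four intervals, since $(y-\theta)/(\theta+1)>0.307$ for $\theta\le\theta_5$. On $(\theta_5,2y/3]$, we have $f/\gamma=(1-\theta J(1.34))/0.21$. This expression is below $0.305$ at $\theta_5$ and has slope below $-3$, while $(y-\theta)/(\theta+1)$ has slope above $-1$. \qed
\end{proof}

The next lemma shows that an exchanger of the kind used in Section 3 cannot support a deadline later than $C(\theta)$.

\begin{lemma}\label{noex}
Let $1\le\theta\le\theta_2$, $k\ge2$, and $s\ge k\theta$. No sequence of length $k-1$ that is feasible at speed $s$ has a sum $L$ with both $L+\theta>cs$ and $L+\theta+1>\rho s$.
\end{lemma}
\begin{proof}
Suppose that both hold. By scaling, we may assume that $s=k\theta$. They become
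\begin{equation}\label{two}
C(\theta)<\frac{L+\theta}{k\theta}\qquad\text{and}\qquad\theta<\frac{L+1}{k\rho-1}.
\end{equation}
By (\ref{tangent}), the first gives $f>0$ and the second gives $ke<1/\theta$. By Lemma~\ref{param}, $\theta>\theta_7$ and $k\le8$. Recall that entries finishing after time $1$ are at most $\theta_2$.

\smallskip\noindent\emph{Case 1 ($k=2$).} Here $C(\theta)<(y+\theta)/(2\theta)$. But the right side equals $C(\theta)$ on $(\theta_3,\theta_2]$, is at most $1.25<C(\theta)$ on $(2y/3,\theta_3]$, and is below $1.32<C(\theta)$ on $(\theta_7,2y/3]$.

\smallskip\noindent\emph{Case 2 ($k=3$).} As $L\le2y$, the second inequality in (\ref{two}) gives $\theta<\theta_3$. The first then gives $\theta\le2y/3$. But $L\le\max\{s,y+\theta_2\}=s$, so $C(\theta)<4/3$, which is false.

\smallskip\noindent\emph{Case 3 ($4\le k\le8$).} Let $q=\lceil k/2\rceil$. If more than $q$ entries finish by time $1$, then $L\le s+(k-2-q)\theta_2$. This gives
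\[\theta<\frac{(k-2-q)\theta_2+1}{kr-1}<1.09<\theta_7.\]
So at most $q$ entries do, and $L\le qy+(k-1-q)\theta_2$. For $k=4,\dots,8$, the second inequality in (\ref{two}) now shows that $\theta$ is less than $1.150$, $\theta_5$, $1.102$, $\theta_7$, and $1.079$, respectively. Hence $k\in\{4,5\}$ and $\theta_7<\theta<\theta_5$. In this range,
\[\frac{2y+\theta_2+\theta}{4\theta}<\frac{3y+\theta_2+\theta}{5\theta}=C(\theta),\]
which contradicts the first inequality. \qed
\end{proof}

We also need to know how fast a processor can be if $j$ tasks fill it.

\begin{lemma}\label{count}
Let $j\ge1$ and $s\ge j-1+y$. Every sequence of length $j$ that is feasible at speed $s$ has sum at most $\rho s-1$.
\end{lemma}
\begin{proof}
By scaling, we may assume that $s=j+9/11$. For $j=1$, the sum is at most $y=\rho s-1$. Let $j\ge2$, and suppose that the claim fails.

Define the greedy sequence by $G_0=0$ and $G_h=G_{h-1}+g_h$, where $g_h$ is the largest $g$ with $g\le Z((G_{h-1}+g)/s)$. Then $g_h\ge1$, and $g_h=Z(G_h/s)$ if $Z$ is continuous at $G_h/s$. The partial sums of any feasible sequence satisfy $L_h\le G_h$, because by induction $L_h-G_{h-1}\le u_h\le Z(L_h/s)$. Hence $G_j>\rho s-1$ and $G_{j+1}>\rho s$.

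Put $a(\tau)=s\tau-G_{h-1}$ for $G_{h-1}\le s\tau<G_h$. Integration by parts gives
\[g_hD(G_h/s)=sJ(G_h/s)-sJ(G_{h-1}/s)+\int_{[G_{h-1}/s,\,G_h/s)}a\,dD.\]
Summing over $h\le j+1$, we obtain
\begin{equation}\label{loss}
j+1\ge sJ(\rho)+\sum_{h\le j+1}\bigl(1-g_hD(G_h/s)\bigr)+\int_{[0,\rho]}a\,dD.
\end{equation}
All terms are nonnegative. We estimate the contributions of time $1$ and of the ramps.

Let $\phi$ be the fractional part of $s/y=0.55j+0.45$. The first $\lfloor s/y\rfloor$ greedy entries equal $y$. If $\phi>0$, the next entry ends at time $1$ or later. If it ends at time $1$, it contributes $1-\phi$ to the sum. Otherwise the jump of $D$ at $1$ contributes $\phi y(1/\theta_2-r)=11\phi/31$ to the integral.

Now take a ramp with slope $\alpha$ and rise $\Delta$, on which $Z\ge z$. In the coordinate $x=s\tau$, the points $G_h$ cut it into pieces. A piece of length $\ell$ other than the last is the final part of an entry $g\ge\max\{z,\ell\}$. On it, $\int a\,dx=\ell(g-\ell/2)\ge z\ell/2$. On the last piece, $\int a\,dx\ge\ell^2/2\ge z\ell/2-z^2/8$. So the ramp contributes at least $z\Delta/2-\alpha z^2/(8s)$.

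Taking $z=1.27,1.21,1.11,1$ on the four ramps, we deduce from (\ref{loss}) that
\begin{equation}\label{filter}
\frac2{11}\ge0.0024s+\max\Bigl\{0,\ 0.1185-\frac{0.612}s\Bigr\}+\min\Bigl\{\frac{11\phi}{31},\ 1-\phi\Bigr\}.
\end{equation}
The sum of the first two terms exceeds $0.087$ for $j\ge10$ and $0.184$ for $j\ge34$. The third term is at least $0.1$ unless $j\equiv1,3,5,10,12,14,16\pmod{20}$. The right side exceeds $0.2$ for $j=2,4,6,8,9,16,25,30$, and it exceeds $0.185$ for $j=23,32$. Thus (\ref{filter}) leaves only the seven values of $j$ in Table~\ref{rest}.

\begin{table}[ht]
\caption{The remaining cases of Lemma~\ref{count}.}\label{rest}
\centering\scriptsize
\setlength{\tabcolsep}{4pt}
\begin{tabular}{rlrr}
\hline
$j$&$v_1,\dots,v_j$&$U_j<$&$\rho s-1>$\\\hline
3&$y^{\times2},1.271$&4.908&4.918\\
5&$y^{\times3},1.342,1.156$&7.953&8.018\\
7&$y^{\times4},1.342,1.271,1.13$&11.016&11.118\\
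10&$y^{\times5},1.728,1.342,1.271,1.156,1.113$&15.701&15.768\\
12&$y^{\times7},1.342,1.301,1.258,1.146,1.086$&18.861&18.868\\
14&$y^{\times8},1.342^{\times2},1.271,1.216,1.127,1.077$&21.921&21.968\\
21&$y^{\times12},1.342^{\times2},1.33,1.271,1.255,1.156,1.129,1.105,1.05$&32.799&32.818\\\hline
\end{tabular}
\end{table}

Let $U_h=v_1+\dots+v_h$. Substitution in the definition of $C$ shows that $Z(\tau)\le v_h$ for all $\tau>U_h/s$. It follows by induction that $G_h\le U_h$, since $G_h>U_h$ would give both $g_h>v_h$ and $g_h\le v_h$. Thus $G_j<\rho s-1$, a contradiction. \qed
\end{proof}

\section{Upper Bound for Any Number of Processors}

Suppose that some run of LPT has ratio greater than $\rho=1.55$. Scale the speeds so that the optimum is $1$. Let $n$ be the first task that finishes after time $\rho$, and delete all later tasks. Scale sizes and speeds together so that $t(n)=1$. Fix a schedule of makespan at most $1$, which we call the \emph{reference schedule}.

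From now on, the LPT schedule means that of tasks $1,\dots,n-1$. By the choice of $n$, each processor, of speed $s$ say, satisfies
\begin{equation}\label{full}
\text{load}+1>\rho s.
\end{equation}
A task is \emph{large} if its size is at least $y$.

We will use the following weighting twice. Split the tasks into an initial segment of \emph{early} tasks and the remaining \emph{late} tasks, with $n$ late. Let $\theta\in[1,y)$ be such that early sizes are at least $\theta$ and late sizes are at most $\theta$. Choose $b\in\{2,3\}$ and an unbounded sequence $0=\sigma_0<\sigma_1<\cdots$ with
\[\sigma_{u+w}\le\sigma_u+\sigma_w,\qquad\sigma_{b-1}\le1,\qquad\sigma_b\le\theta.\]
A late task has weight $b-1$. An early task that is not large has weight $b$. A large task of size $t$ has weight $\max\{w:\sigma_w\le t\}$, which is at least $b$. For a processor in the LPT schedule, $W$ denotes its total weight and $L$ denotes the total size of its early tasks.

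\begin{lemma}\label{def}
Suppose that $L+\theta>s$ on every processor. Then some processor has $s\ge\max\{y,\sigma_{W+1}\}$. In the LPT schedule, this processor has load greater than $s$, it has an early task, and each of its tasks is smaller than $s$.
\end{lemma}
\begin{proof}
The reference schedule also contains task $n$. So some processor has a weight $W^*>W$ in that schedule. A task of weight $w$ has size at least $\sigma_w$, so subadditivity gives $s\ge\sigma_{W^*}\ge\sigma_{W+1}$.

Suppose that $s<y$. As $y<2$, the processor has exactly one reference task, and it is not large. If that task is late, (\ref{full}) gives a positive load, so $W\ge b-1=W^*$. If it is early, then $s\ge\theta$, so $L>0$ and $W\ge b=W^*$. Both are impossible.

Hence $s\ge y$. The load exceeds $\rho s-1\ge s$, and $L>s-\theta>0$. A task of size at least $s$ would be large and would have weight at least $W+1$. \qed
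\end{proof}

We call such a processor \emph{deficient}.

\begin{lemma}\label{top}
Every task with size in $(\theta_2,y)$ finishes by time $1$ under LPT.
\end{lemma}
\begin{proof}
Otherwise, take the last task with size in this interval that finishes after time $1$. Let $\theta$ be its size, and let the early tasks be this task and its predecessors. The LPT rule gives $L+\theta>s$ on every processor. Put $\theta'=\min\{\theta,3/2\}$, $b=3$, and $\sigma_w=w\theta'/3$.

Take a deficient processor and write $S=s/\theta'$, so that $W+1\le3S$. It has at least two tasks, one of them early, so $W\ge5$.

\smallskip\noindent\emph{Case 1 (its late tasks all have size at most $\theta'$).} If $W=5$, it has one task of weight $3$ and one late task, and $s\ge2\theta'$. As $\theta'>\theta_2$,
\[\text{load}+1<\max\{y,4\theta'/3\}+\theta'+1\le3.1\theta'\le\rho s,\]
contradicting (\ref{full}). So $W\ge6$ and $S\ge7/3$.

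An early task of size $t$ has weight at least $2.2t/\theta'$, because $3\theta_2/y>2.2$ and $3w/(w+1)>2.2$ for $w\ge3$. Hence
\[W>\frac{2.2L+2(\rho s-1-L)}{\theta'}>3.3S-\frac{2+0.2\theta}{\theta'}>3.3S-1.7\ge3S-1,\]
a contradiction.

\smallskip\noindent\emph{Case 2 (its first late task has size $t>\theta'$).} Then $\theta'=3/2$ and $W+1\le2s$. By the choice of $\theta$, this task finishes by time $1$. The load exceeds $s$, so another late task follows it. Thus $W\ge7$ and $s\ge4$.

Since $L+t+1>s-y+2.5>s$, all tasks after it finish after time $1$. Their sizes are therefore at most $\theta_2$, and their total size exceeds $rs-1$ by (\ref{full}). Every early task has weight at least $1.5$ times its size. As $s\ge4$,
\[W>1.5(s-y)+2+\frac{2(rs-1)}{\theta_2}>2.31s-2.22>2s-1,\]
a contradiction. \qed
\end{proof}

Now take the first task that is not large and finishes after its deadline under $C$. It exists, because task $n$ finishes after $C(1)=\rho$. Let $\theta$ be its size. By Lemma~\ref{top}, $\theta\le\theta_2$, so $c,\gamma,f,e$ are defined as in Section 4. Let the early tasks be those strictly before this task. Every early task is then large or meets its deadline. By the LPT rule, every processor satisfies
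\begin{equation}\label{thr}
L+\theta>cs\ge s.
\end{equation}
We choose the weights as follows:
\[\begin{array}{lll}
b=3,\quad&\sigma_w=w\theta/3&\quad\text{if }\theta>2y/3,\\[2pt]
b=2,&\sigma_{2h}=h\theta,\ \ \sigma_{2h+1}=(h-1)\theta+y&\quad\text{if }\theta\le2y/3.
\end{array}\]
Both choices meet the requirements. For $b=2$, subadditivity follows from $3\theta\le2y$. In both cases,
\[\sigma_{w+b}=\sigma_w+\theta,\qquad\sigma_w\ge w\theta/b,\qquad\sigma_{b+1}\le y.\]
Fix a deficient processor. The next two lemmas eliminate its large tasks.

\begin{lemma}\label{large}
The large tasks on this processor have total size at most $s$.
\end{lemma}
\begin{proof}
Suppose not, and put $S=s/\theta$. We have $W+1\le bS$. There are at least two large tasks, each of weight at least $b+1$. So $S\ge3$ if $b=3$, and $S\ge3.5$ if $b=2$. All other tasks finish after time $1$, so their sizes are at most $\theta_2$.

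If $b=3$, a large task of weight $w\ge4$ has size below $(w+1)\theta/3$. Since also $2.4\theta_2/\theta<3$, every early task here, of size $t$ say, has weight at least $2.4t/\theta$. Using (\ref{full}) and $L>s$,
\[W>\frac{2.4L+2(\rho s-1-L)}\theta>3.5S-1.65>3S-1.\]

If $b=2$, a large task of weight $w\ge3$ has size below $\sigma_{w+1}$. This is at most $2w\theta/3$ for odd $w$, and at most $w(1+y)\theta/4$ for even $w$. Since also $1.41\theta_2<2$, every early task here has weight at least $1.41t/\theta$. By (\ref{full}) and (\ref{thr}),
\[W>1.55S-\frac1\theta+0.41(cS-1)=2S-1+(0.41c-0.45)S-\Bigl(\frac1\theta-0.59\Bigr).\]
For $\theta\le\theta_7$, we have $c>1.448$ and $1/\theta\le1$. For $\theta>\theta_7$, we have $c\ge1.34$ and $1/\theta<0.9$. As $S\ge3.5$, both give $W>2S-1$.

In each case, this contradicts $W+1\le bS$. \qed
\end{proof}

\begin{lemma}\label{shrink}
Let the deficient processor have $j\ge1$ early tasks and $i$ late tasks. There are a speed $s'$ and a sequence of length $j$, feasible at speed $s'$, whose sum $L'$ satisfies
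\begin{equation}\label{red}
L'+\theta>cs',\qquad L'+i\theta+1>\rho s',\qquad s'\ge\max\{y,\ j\theta+\sigma_{(b-1)i+1}\}.
\end{equation}
\end{lemma}
\begin{proof}
Let the large tasks have sizes $z_1,\dots,z_q$ and weights $w_1,\dots,w_q$, where $q$ may be $0$. Put $d=\sum_h(z_h-y)$ and $s'=s-d$. By Lemmas~\ref{def} and \ref{large}, $s'\ge\max\{y,qy\}$. The map
\[\psi(x)=x-d\max\{1,x/s\}\]
is increasing, has slope at most $1$, and sends $z_1+\dots+z_q$ to $qy$.

Let $L_h$ be the partial sums of the early tasks. Replace $L_h$ by $hy$ for $h\le q$, and by $\psi(L_h)$ for $h>q$. No entry increases, and all entries are now at most $y$. An entry that finished by time $1$ still does so at speed $s'$. Every other entry keeps its finishing time. So the new sequence is feasible, and its sum is $L'=\psi(L)$.

For $\alpha\ge1$ and $\beta\ge0$, the inequality $L>\alpha s-\beta$ implies $L'>\alpha s'-\beta$, because $L'$ is either $L-d$ or $Ls'/s$. Late tasks have size at most $\theta$, so (\ref{thr}) and (\ref{full}) give the first two inequalities.

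For the third, we use
\[\sigma_{u+w-b}-\sigma_u\ge\sigma_{w+1}-y\qquad(u\ge0,\ w>b).\]
For $b=3$, this says $y\ge4\theta/3$, which holds. For $b=2$, the right side is $\sigma_{w+1}-\sigma_3$. Both sides are then sums of $w-2$ consecutive gaps of $\sigma$. The gaps alternate between $y-\theta$ and $2\theta-y$, and the right side starts with $2\theta-y\le y-\theta$.

Starting from $s\ge\sigma_{W+1}$, apply this once for each large task, using $z_h<\sigma_{w_h+1}$. Since $W-\sum_h(w_h-b)=bj+(b-1)i$, we obtain
\[s'\ge\sigma_{bj+(b-1)i+1}=j\theta+\sigma_{(b-1)i+1},\]
as required. \qed
\end{proof}

\begin{theorem}\label{main}
On every instance of $Q||C_{\max}$, and however ties are broken, the LPT makespan is at most $1.55$ times the optimum. Consequently, $1.548<\rho^*\le1.55$.
\end{theorem}
\begin{proof}
By Theorem~\ref{lower} and the argument above, it suffices to show that (\ref{red}) is impossible.

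\smallskip\noindent\emph{Case 1 ($i=0$).} We claim that $s'\ge j-1+y$. This is clear if $j=1$. If $b=2$, then $s'\ge(j-1)\theta+y$. If $b=3$ and $j\ge2$, then $s'\ge(j+\frac13)\frac{40}{33}>j+\frac9{11}$. Now $L'+1>\rho s'$ contradicts Lemma~\ref{count}.

\smallskip\noindent\emph{Case 2 ($i=1$).} Here $s'\ge(j+1)\theta$, so (\ref{red}) contradicts Lemma~\ref{noex} with $k=j+1$.

\smallskip\noindent\emph{Case 3 ($i\ge2$).} Put $S=s'/\theta$ and $\xi=\sigma_{(b-1)i+1}/\theta>1$, so that $S\ge j+\xi$. By (\ref{tangent}) and (\ref{red}), we have $j>(1-f)S-1$ and $j+i>(1+e)S-1/\theta$. Therefore
\[fS>\xi-1>0\qquad\text{and}\qquad eS<i+\frac1\theta-\xi.\]
By Lemma~\ref{param}, $\theta>\theta_7$ and $e>0$. It follows that
\[\frac f\gamma=\frac f{f+e}>\frac{\xi-1}{i-1+1/\theta}.\]
We bound the right side from below.
\begin{itemize}
\item If $b=3$, then $\xi=(2i+1)/3$ and $1/\theta<0.825$. The right side is at least $(2/3)/1.825>0.365$.
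\item If $b=2$ and $i=2$, then $\xi=y/\theta$. The right side equals $(y-\theta)/(\theta+1)$.
\item If $b=2$ and $i\ge3$, then $\xi\ge(i+1)/2$. The right side is at least $(i-1)/(2i)\ge1/3$.
\end{itemize}
Each of these contradicts Lemma~\ref{param}. \qed
\end{proof}

\section{Conclusion}

The worst-case ratio of LPT on uniform processors lies in $(1.548,1.55]$. The two bounds are close because they rest on the same structure. The exchangers with $1$, $2$, $3$, $5$, and $7$ slots that drive the lower bound also shape the profile for the upper bound. In both proofs, the decisive quantity is $J(\rho)$, the number of tasks per unit of speed needed to fill a very fast processor.

We have not found the exact value of $\rho^*$. Further exchangers can be added to Table~\ref{low} without changing the construction. Lemma~\ref{count} has little slack at $j=12$, so closing the gap may require a finer treatment of tasks slightly larger than $y$. Our instance uses very many processors, and it is also open how fast the ratio for $m$ processors approaches $\rho^*$.

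\end{document}
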